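# Likelihood Ratios of Stationary Ergodic Processes: Characterization and Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which sequences of distributions can be those of the likelihood ratios of two distinct stationary ergodic processes. Apart from the martingale property and asymptotic separation, there are exactly two constraints. Successive Neyman–Pearson regions have no common extreme point other than the corners of the unit square. No sequence of Neyman–Pearson tests of fixed nontrivial size or power converges to a nonrandomized limit along every martingale with the given distributions. When both constraints hold, we construct real-valued mixing processes with exactly these distributions at every sample size. This yields all possible sequences of Kullback–Leibler divergences, Hellinger affinities, and average error probabilities of the maximum likelihood estimator (MLE). For any finite number of hypotheses, we give a less explicit necessary and sufficient condition.

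*Mathematics Subject Classification (2020):* Primary 62B15, 60G10; Secondary 60G42, 62M07.

*Key words:* Likelihood ratio; MLE; Stationarity; Ergodicity; Comparison of experiments; Martingale transport.

## 1 Introduction

This paper describes what stationarity and ergodicity imply about the distribution of the exact likelihood. The question comes from Sagara (2004), who proves consistency of the exact MLE over a set of stationary ergodic laws that is relatively compact in total variation. Distinct ergodic laws are at distance one from each other, so such a set contains only finitely many laws of the observed process. Sagara's argument uses ergodicity to obtain one fact: the likelihood ratio of two of these laws is a martingale that tends to zero. We ask for the converse. Given such a martingale, can its distributions be those of the likelihood ratios of stationary ergodic processes?

Stationarity alone turns out to impose no restriction. Ergodicity imposes two, one at each finite sample size and one in the limit. Both say that an optimal test cannot stop responding to new observations, since its outcome would then be an invariant event. Our main result is that for two hypotheses there is no other obstruction. It requires no absolute continuity, integrability, or smoothness.

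Without stationarity, the answer is classical. Blackwell (1953) identifies an experiment with the law of its normalized likelihood, and Strassen (1965) shows that every sequence of laws increasing in convex order comes from a martingale. The closest work we know for ergodic processes is Shields (1993). His examples show that the divergence per observation need not converge, and that it can tend to zero for distinct processes. Marton and Shields (1994) give conditions that exclude the latter behavior. Adenstedt (1974) obtains nonstandard rates of information for the mean of a stationary sequence, and Krengel (1978) shows that Birkhoff's theorem has no rate. Nobel (2006) and Ryabko (2019) study when families of ergodic laws can be distinguished consistently.

These results concern limits and rates, whereas we prescribe the whole experiment at every sample size. For instance, the divergences of two ergodic processes can be any strictly increasing unbounded positive sequence, term by term. We know of no earlier characterization of this kind. Our processes are real-valued, and we make no claim about finite alphabets, which are the setting of Shields.

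Section 2 sets up the problem and settles the stationary case. Section 3 states the characterizations and applies them to the MLE and to mixed normal models. Section 4 explains the methods and their sources. Section 5 proves the auxiliary results, and Section 6 proves the theorems and corollaries.

## 2 Description of the Problem

Let $\Theta$ be a finite set with at least two elements. A *model* is a family $(P_\theta)_{\theta\in\Theta}$ of laws of a process $\{X_s\}_{s=1}^\infty$ with values in some measurable space. The words stationary, ergodic, and mixing refer to the shift and have their usual meaning in ergodic theory. In particular, mixing does not mean $\alpha$-mixing. All $\sigma$-fields are completed.

### 2.1 The Profile of a Model

Let $f_t(\cdot\,;\theta)$ be the density of $(X_1,\dots,X_t)$ under $P_\theta$ with respect to a dominating measure. The *normalized likelihood*

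$$M_t(\theta):=\frac{f_t(X_1,\dots,X_t;\theta)}{\sum_{\theta'}f_t(X_1,\dots,X_t;\theta')}$$

takes values in the simplex $\Delta$ of probability vectors on $\Theta$. It is the posterior for the uniform prior, and so it is a martingale under $\bar P:=|\Theta|^{-1}\sum_\theta P_\theta$. Its law $m_t$ under $\bar P$ determines the law of the likelihood ratios under each $P_\theta$, and conversely. It also determines the experiment with $t$ observations up to equivalence (Blackwell (1953)).

Write $e_\theta$ for the vertices of $\Delta$ and $m_\infty$ for the uniform law on them. The $P_\theta$ are pairwise singular exactly when $m_t\to m_\infty$ weakly. This is the case for distinct stationary ergodic laws.

**Definition 2.1.** A *profile* is a sequence $(m_t)_{t\ge0}$ of laws on $\Delta$ that starts from the point mass at the barycenter, increases in convex order, and converges weakly to $m_\infty$. A *coupling* of the profile is a martingale $(M_t)_{t\ge 0}$ with $M_t\sim m_t$ for all $t$. Couplings on a time interval $[s,N]$ are defined in the same way.

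Every profile has a coupling (Strassen (1965, Theorem 8)). A coupling converges almost surely to $M_\infty=e_\vartheta$, where $\vartheta$ is uniform on $\Theta$ and

$$\mathbb P(\vartheta=\theta\mid M_0,\dots,M_t)=M_t(\theta).$$

Put $\mathbb P_\theta:=\mathbb P(\,\cdot\mid\vartheta=\theta)$. Under $\mathbb P_\theta$, the law of $M_t$ is $m_t^\theta(dx):=|\Theta|\,x(\theta)\,m_t(dx)$, whatever the coupling.

### 2.2 Ergodic Profiles

**Definition 2.2.** A profile is *ergodic* if it is the profile of a model in which every $P_\theta$ is stationary and ergodic.

The problem is to decide which profiles are ergodic. The next theorem shows that any restriction must come from ergodicity.

**Theorem 2.1.** *Every coupling of a profile has the same law, as a process, as the normalized likelihood of some real-valued stationary model.*

## 3 Main Results

### 3.1 Two Hypotheses

Let $\Theta=\{0,1\}$, and identify $x\in\Delta$ with $x(1)\in[0,1]$. The *Neyman–Pearson region* is

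$$R_t:=\Big\{\Big(\int\varphi\,dm_t^0,\ \int\varphi\,dm_t^1\Big)\ \Big|\ \varphi:[0,1]\to[0,1]\text{ Borel}\Big\}.$$

It consists of the pairs of size and power attainable with $t$ observations. These convex subsets of the unit square increase with $t$.

For $\theta\in\Theta$ and $0<\alpha<1$, let $\varphi_t^{\theta,\alpha}$ be the test of the form $1_{\{x>c\}}+\gamma1_{\{x=c\}}$, $0\le\gamma\le1$, whose $m_t^\theta$-integral is $\alpha$. It is unique $m_t^\theta$-a.e. We say that the sequence $(\varphi_t^{\theta,\alpha})_t$ *freezes* if, for every coupling, $\varphi_t^{\theta,\alpha}(M_t)$ converges in $\mathbb P_\theta$-probability to the indicator of an event. Consider the following conditions.

**(N-1)** For every $t$, each common extreme point of $R_t$ and $R_{t+1}$ is a corner of the unit square.

**(N-2)** None of the sequences $(\varphi_t^{\theta,\alpha})_t$ freezes.

**(T)** Some coupling has tail $\sigma$-field equal to $\sigma(\vartheta)$.

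**Theorem 3.1.** *For a profile with two hypotheses, the following are equivalent.*

(a) *The profile is ergodic.*

(b) *It is the profile of two real-valued stationary mixing processes.*

(c) *Conditions* (N-1) *and* (N-2) *hold.*

(d) *Conditions* (N-1) *and* (T) *hold.*

**Remark 3.1.** The proof shows that (N-1) may be replaced in (c) and (d) by the following condition, which can be checked on any one coupling.

**(N-1′)** If $m_t\ne m_\infty$ and $\{M_t>c\}=\{M_{t+1}>c\}$ a.s. for some real $c$, then this event has probability zero or one. The same holds with $<$ in place of $>$.

If a coupling reaches a vertex in finite time almost surely, then (T) holds, because a tail event cannot distinguish two paths that eventually agree. This gives a purely geometric answer for a finite horizon.

**Corollary 3.1.** *Let $m_0=\delta_{1/2},m_1,\dots,m_T$ be laws on $[0,1]$ that increase in convex order. They begin the profile of two distinct stationary ergodic processes if and only if* (N-1) *holds for $t<T$.*

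### 3.2 Finitely Many Hypotheses

Now let $\Theta$ be any finite set. A *lift* of a profile is a Markov chain $(S_t)_{t\ge0}$ together with Borel maps $p_t$, such that $M_t=p_t(S_t)$ is a coupling and is a martingale in the filtration of $S$. The chain may be time-inhomogeneous, its state spaces are standard Borel, and $S_0$ is constant. Its *erasure $\sigma$-field* is

$$\mathscr E(S):=\bigcap_{k\ge1}\sigma(S_t:t\ne k).$$

It consists of the events that can still be decided when any one term is erased. It contains the tail $\sigma$-field of $S$, and hence $\sigma(\vartheta)$.

A pair of laws $(\mu,\nu)$ is *irreducible* if, whenever $\mu(A)>0$ and $\nu(B)>0$, some one-step martingale law with these marginals charges $A\times B$.

**Theorem 3.2.** *Consider a profile with finitely many hypotheses.*

(i) *It is ergodic if and only if it has a lift with $\mathscr E(S)=\sigma(\vartheta)$. For each such lift, $(p_t(S_t))_t$ has the same law, as a process, as the normalized likelihood of a real-valued stationary mixing model.*

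(ii) *If it is ergodic, then* (T) *holds. If every pair $(m_t,m_{t+1})$ is irreducible, then* (T) *is also sufficient.*

For three or more hypotheses, we do not have a geometric counterpart of (N-1) when some pair is reducible.

### 3.3 Error Probabilities, Divergences, and Examples

We return to two hypotheses. Let $\epsilon_t$ be the average of the two error probabilities of the MLE based on $t$ observations. Let $D_t$ be the Kullback–Leibler divergence of the law of the sample under $P_0$ from its law under $P_1$, and let $H_t$ be their Hellinger affinity. Thus

$$\epsilon_t=\int x\wedge(1-x)\,dm_t,\qquad D_t=2\int(1-x)\log\frac{1-x}{x}\,dm_t,\qquad H_t=2\int\sqrt{x(1-x)}\,dm_t.$$

**Corollary 3.2.** *Let $(P_0,P_1)$ range over all pairs of distinct real-valued stationary ergodic laws.*

(i) *The possible sequences $(\epsilon_t)_{t\ge1}$ are exactly the nonincreasing sequences in $[0,1/2]$ that tend to zero. If $\epsilon_t>0$ and the MLE based on $t+1$ observations is almost surely unique, then $\epsilon_{t+1}<\epsilon_t$.*

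(ii) *The possible sequences $(D_t)_{t\ge1}$ are exactly the nondecreasing sequences in $[0,\infty]$ that tend to $\infty$ and repeat no value other than $0$ and $\infty$.*

(iii) *The possible sequences $(H_t)_{t\ge1}$ are exactly the nonincreasing sequences in $[0,1]$ that tend to zero and repeat no value other than $1$ and $0$.*

**Example 3.1.** Suppose that the first two observations are independent, with likelihood ratios taking the values $4^{\pm1}$ and $2^{\pm1}$ respectively. The second observation increases the divergence, but it never changes the MLE and never produces a tie. By Corollary 3.2(i), no stationary ergodic model begins with these two experiments.

For the next two examples, let $V>0$ be random and observe $X_s=(V,\theta\sqrt V+\xi_s)$, where the $\xi_s$ are independent standard normal variables, independent of $V$. Given $V$, the log-likelihood ratio

$$\Lambda_t:=\log\frac{M_t}{1-M_t}$$

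has law $N((\theta-\frac12)tV,\,tV)$ under $P_\theta$. Random information of this kind is the hallmark of the non-ergodic models of Basawa and Scott (1983). Condition (N-1′) holds, since $\Lambda_{t+1}$ can fall on either side of any level whatever the past.

**Example 3.2.** *If $V$ is standard exponential, the profile is ergodic.* Let $I_0=0$, and let the increments $I_{t+1}-I_t$ be independent. With probability $t/(t+1)$ the increment is zero, and otherwise it is exponential with mean $t+1$. Its Laplace transform is $(1+t\lambda)/(1+(t+1)\lambda)$, so $I_t$ has the law of $tV$. Lemma 5.7 below then gives (T).

**Example 3.3.** *If $V$ is uniform on $\{1,2\}$, the profile is not ergodic.* Take any coupling and put $B_t:=\{\Lambda_t>-0.75t\}$. Then $\mathbb P_0(B_t)\to1/2$. Since $e^{\Lambda_t}$ is a $\mathbb P_0$-martingale, Markov's inequality gives

$$\mathbb P_0(B_{t+1}\setminus B_t)\le\mathbb P_0(-0.9t<\Lambda_t\le-0.75t)+e^{0.75-0.15t}.$$

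The first term is a Gaussian tail probability, and both terms are summable. Hence $1_{B_t}$ converges $\mathbb P_0$-a.s. The threshold tests $1_{B_t}$ and $\varphi_t^{0,1/2}(M_t)$ are at distance $|\mathbb P_0(B_t)-1/2|$ in $L^1(\mathbb P_0)$, so $(\varphi_t^{0,1/2})_t$ freezes. Thus the condition at infinity cannot be omitted from Theorem 3.1.

## 4 Comments on the Technique

The construction has three stages.

The first stage attaches a random variable to each interval of time and makes it visible only to an observer who sees the whole interval. This is the additive form of secret sharing (see Shamir (1979) for threshold schemes). It is enough for Theorem 2.1.

The second stage makes these variables change as the interval moves, without revealing more about the parameter. We do this by running the systematic-scan Gibbs sampler of Geman and Geman (1984) along the path of a lift. The view of sufficient statistics as a chain with parameter-free backward transitions is developed in Dynkin (1978). For finitely many coordinates, Berti, Pratelli, and Rigo (2008) relate ergodicity of the sampler to triviality of an intersection of $\sigma$-fields. Our proof of mixing adapts the standard argument for products of projections (Halperin (1962)) to an infinite sweep.

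The third stage builds a lift with the smallest possible erasure $\sigma$-field. Condition (N-1) is used through the barriers of martingale transport, due to Beiglböck and Juillet (2016) and Beiglböck, Nutz, and Touzi (2017). Between barriers we use the Bass martingales of Backhoff-Veraguas, Beiglböck, Schachermayer, and Tschiderer (2023). Condition (N-2) is used through the familiar idea that one-dimensional paths can be exchanged when they meet, as in Hobson (1998). In discrete time, paths jump over each other, and Lemma 5.3 supplies a randomized exchange that preserves the martingale property.

Pitman (2015) shows that the marginals of a martingale need not determine whether it converges. Our martingales always converge, and the corresponding issue is their tail $\sigma$-field. Example 3.2 uses the classical passage from a self-decomposable law to a process with independent increments (Sato (1991)).

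## 5 Auxiliary Results

### 5.1 Building Stationary Processes

**Lemma 5.1.** *Let $Y^u=(Y^u_k)_{k\ge1}$, $u\in\mathbb Z$, have standard Borel coordinates and be stationary in $u$ given $\vartheta$. There is a real-valued process $X$, stationary given $\vartheta$, such that for all $t$ and $\theta$,*

$$\mathbb P(\vartheta=\theta\mid X_1,\dots,X_t)=\mathbb P(\vartheta=\theta\mid Y^u_k:\ u\ge1,\ u+k-1\le t).\tag{5.1}$$

*If $(Y^u)_u$ is mixing given $\vartheta$, then so is $X$.*

*Proof.* By a Borel embedding, we may assume that $Y_k^u\in\mathbb R/\mathbb Z$. Take uniform variables $V^u_{k,i}\in\mathbb R/\mathbb Z$, $1\le i<k$, independent of each other and of $(\vartheta,Y)$. Put

$$V^u_{k,0}:=Y^u_k-\sum_{1\le i<k}V^u_{k,i}.$$

The $k$ shares $V^u_{k,0},\dots,V^u_{k,k-1}$ sum to $Y_k^u$. Given $(\vartheta,Y)$, every proper subfamily of them consists of independent uniform variables.

Let $X_s:=(V^{s-i}_{k,i})_{k\ge1,\,0\le i<k}$, coded as a real number by a fixed Borel injection. The sample $X_1,\dots,X_t$ contains all the shares of $Y^u_k$ exactly when $[u,u+k-1]\subset[1,t]$. So it determines the variables on the right of (5.1), and its conditional law given $(\vartheta,Y)$ depends only on them. This proves (5.1). Finally, $X$ is a factor of the product of $(Y^u)_u$ with an i.i.d. process. ∎

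Let $S$ be a lift, and let $b_k(s_{k-1},s_{k+1};\cdot)$ be the conditional law of $S_k$ given its two neighbors. Define a kernel $\Gamma$ on the path space as follows. Given a path $s$, put $s'_0=s_0$ and draw successively

$$s'_k\sim b_k(s'_{k-1},s_{k+1};\cdot),\qquad k=1,2,\dots\tag{5.2}$$

**Lemma 5.2.** *The kernel $\Gamma$ preserves the law of $S$ and, almost surely, the value of $\vartheta$. If $\mathscr E(S)=\sigma(\vartheta)$, then $\Gamma^nf\to\mathbb E[f\mid\vartheta]$ weakly in $L^2$ for every $f\in L^2$.*

*Proof.* By the Markov property, $b_k$ is the conditional law of $S_k$ given all the other coordinates. Hence $(S'_0,\dots,S'_k,S_{k+1},\dots)$ has the law of $S$ for every $k$, and therefore so has $S'$. These intermediate paths have the same limit $e_{\vartheta(S)}$ as $S$. Thus

$$\mathbb E\,|p_k(S'_k)-e_{\vartheta(S)}|=\mathbb E\,|M_k-M_\infty|\to0,$$

which gives $\vartheta(S')=\vartheta(S)$.

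Let $\Pi_k$ be conditional expectation given $(S_t)_{t\ne k}$. Suppose that $f$ depends only on the coordinates up to $n$, where $n\ge k$. Put $g_j:=\Pi_j\cdots\Pi_nf$ and $g_{n+1}:=f$. Then $\Gamma f=g_1$, and by orthogonality

$$\|f\|^2-\|\Gamma f\|^2=\sum_{j\le n}\|g_{j+1}-g_j\|^2.$$

Since $g_k$ lies in the range of $\Pi_k$,

$$\|\Gamma f-\Pi_k\Gamma f\|^2\le\|g_1-g_k\|^2\le k\,(\|f\|^2-\|\Gamma f\|^2).$$

The inequality between the outer terms extends to all $f\in L^2$ by density. The norms $\|\Gamma^nf\|$ converge, so $\|\Gamma^nf-\Pi_k\Gamma^nf\|\to0$ for each $k$. Every weak limit point of $\Gamma^nf$ is therefore $\mathscr E(S)$-measurable, and so is a function of $\vartheta$. It equals $\mathbb E[f\mid\vartheta]$, because $\mathbb E[\Gamma^nf\mid\vartheta]=\mathbb E[f\mid\vartheta]$ for all $n$. ∎

### 5.2 Forgetting the Past

**Lemma 5.3.** *Let $\Theta=\{0,1\}$, let $M$ be a coupling on $[s,N]$, and let $M'$ be an independent copy. There is a coupling $\tilde M$ on $[s,N]$ such that, for every bounded Borel $h:[0,1]\to\mathbb R^r$,*

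$$\mathbb E\big|h(\tilde M_s)-\mathbb E[h(\tilde M_s)\mid\tilde M_N]\big|^2\ge\tfrac14\,\mathbb E\big[|h(M_s)-h(M'_s)|^2;\ (M_s-M'_s)(M_N-M'_N)\le0\big].$$

*Proof.* Take independent uniform variables $V_t\in(0,1)$ and a fair sign $\zeta$, all independent of $(M,M')$. Let $(\mathscr G_t)$ be the filtration of $(M,M',V)$, and consider the martingale

$$G_t:=\operatorname{sign}(M_s-M'_s)\,(M_t-M'_t).$$

Put $\tau:=s$ if $G_s=0$. Otherwise let $\tau$ be the first $t\in(s,N]$ such that

$$G_t\le0\qquad\text{or}\qquad V_t>G_{t-1}\big/\mathbb E[G_t^+\mid\mathscr G_{t-1}],$$

with $\tau:=\infty$ if there is none. On $\{\tau\ge t\}$ the quotient lies in $(0,1]$. It is chosen so that $G_t1_{\{\tau>t\}}$ is a martingale. Also, $\tau$ does not change when $M$ and $M'$ are interchanged.

Define

$$\tilde M_t:=\frac{M_t+M'_t}2+\big(1_{\{\tau>t\}}+\zeta1_{\{\tau\le t\}}\big)\frac{M_t-M'_t}2.$$

This is a martingale in the filtration $\mathscr G_t\vee\sigma(\zeta1_{\{\tau\le t\}})$. Indeed, on $\{\tau\le t\}$ it follows one fixed copy. On $\{\tau>t\}$, the sign $\zeta$ is still independent with mean zero, and we use the martingale $G_t1_{\{\tau>t\}}$. The symmetry of $\tau$ gives $\tilde M_t\sim m_t$, and clearly $\tilde M_s=M_s$.

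Write $\mathbb E[h(\tilde M_s)\mid\tilde M_N]=k(\tilde M_N)$. Restrict the expectation to $\{\tau\le N\}$, average over $\zeta$, and interchange the copies in the term with $\zeta=-1$. This gives

$$\begin{aligned}\mathbb E|h(\tilde M_s)-k(\tilde M_N)|^2&\ge\tfrac12\,\mathbb E\big[|h(M_s)-k(M_N)|^2+|h(M'_s)-k(M_N)|^2;\ \tau\le N\big]\\&\ge\tfrac14\,\mathbb E\big[|h(M_s)-h(M'_s)|^2;\ \tau\le N\big].\end{aligned}$$

Finally, $(M_s-M'_s)(M_N-M'_N)\le0$ implies $\tau\le N$. ∎

The construction of a lift needs the following property.

**(F)** For every $s$, every Borel $g:\Delta\to[0,1]^r$, and every $\varepsilon>0$, there are $N>s$, a coupling on $[s,N]$, and a map $\psi:\Theta\to[0,1]^r$ such that

$$\mathbb E\,\Big|\mathbb E[g(M_s)\mid M_N]-\sum_\theta M_N(\theta)\psi(\theta)\Big|<\varepsilon.$$

**Lemma 5.4.** *Condition* (T) *implies* (F). *For two hypotheses,* (N-2) *also implies* (F).

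*Proof.* It suffices to find a coupling on $[s,\infty)$ for which the reverse martingale $\mathbb E[g(M_s)\mid M_t,\,t\ge N]$ converges to a function $\psi(\vartheta)$. Conditioning on $M_N$ then gives (F). Under (T) such a coupling is given. So assume that there are two hypotheses and that (N-2) holds.

*Step 1: a coupling that forgets as much as possible.* Put $t_0:=s$ and $h_0:=g$. Given $t_j$ and $h_j$, let $\gamma_j$ be the supremum of

$$\mathbb E\big|h_j(M_{t_j})-\mathbb E[h_j(M_{t_j})\mid M_N]\big|^2$$

over all $N>t_j$ and all couplings on $[t_j,N]$. Choose $N=:t_{j+1}$ and a coupling that attain at least $\gamma_j/2$. Define $h_{j+1}(M_{t_{j+1}}):=\mathbb E[h_j(M_{t_j})\mid M_{t_{j+1}}]$.

Concatenate these couplings, making past and future conditionally independent given each $M_{t_j}$. Then

$$h_j(M_{t_j})=\mathbb E[g(M_s)\mid M_t,\ t\ge t_j].$$

This bounded reverse martingale converges to some $h_\infty$. Its increments tend to zero in $L^2$, so $\gamma_j\to0$. Suppose that $h_\infty$ is not $\mathbb P_\theta$-a.s. constant for some $\theta$. We shall find a sequence of tests that freezes.

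*Step 2: the choice of a level.* For any coupling, define the randomized ranks

$$U_t:=m_t^\theta([0,M_t))+V_t\,m_t^\theta(\{M_t\}),$$

where the $V_t$ are independent, uniform on $(0,1)$, and independent of $M$. Under $\mathbb P_\theta$, each $U_t$ is uniform, and the law of $(U_{t_j},h_j(M_{t_j}))$ does not depend on the coupling. Restrict $j$ to a subsequence along which this law converges to that of a pair $(U,H)$. The variable $H$ has the $\mathbb P_\theta$-law of $h_\infty$, so it is not constant.

There is an $\alpha\in(0,1)$ such that $H$ is not a.s. constant on $\{|U-\alpha|<\delta\}$ for any $\delta>0$. Otherwise the constant value near $\alpha$ would be a locally constant function of $\alpha\in(0,1)$, and $H$ would be constant.

*Step 3: no coupling crosses this level.* We claim that for every coupling and all choices of $N_j>t_j$,

$$\mathbb P_\theta(U_{t_j}<\alpha<U_{N_j})\to0\tag{5.3}$$

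along the subsequence. Suppose not. Along a further subsequence, $(U_{t_j},U_{N_j},h_j(M_{t_j}))$ converges in law to a triple $(U,W,H)$ with $\mathbb P(U<\alpha<W)>0$. Here $U$ and $W$ are uniform.

Call two triples *discordant* if $(U-U')(W-W')<0$. If the ranks of two copies are discordant between times $t_j$ and $N_j$, then $(M_{t_j}-M'_{t_j})(M_{N_j}-M'_{N_j})\le0$. Apply Lemma 5.3 and restrict to $\{\vartheta=\vartheta'=\theta\}$, which has probability $1/4$. We obtain

$$(\mathbb E_\theta\otimes\mathbb E_\theta)\big[|h_j(M_{t_j})-h_j(M'_{t_j})|^2;\ (U_{t_j}-U'_{t_j})(U_{N_j}-U'_{N_j})<0\big]\le16\gamma_j.$$

The integrand is nonnegative and lower semicontinuous in the two triples. Hence two independent copies of $(U,W,H)$ almost surely have the same value of $H$ whenever they are discordant.

Since $U$ and $W$ have the same law, $\mathbb P(W<\alpha<U)>0$ as well. So for some $\delta>0$, both events

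$$E_+:=\{U<\alpha-\delta,\ W>\alpha+\delta\},\qquad E_-:=\{U>\alpha+\delta,\ W<\alpha-\delta\}$$

have positive probability. Every triple in $E_+$ is discordant with every triple in $E_-$. Thus $H$ equals a single constant a.s. on $E_+\cup E_-$. A triple with $|U-\alpha|<\delta$ is discordant with all of $E_+$ if $W\le\alpha$, and with all of $E_-$ otherwise. Therefore $H$ equals that constant a.s. on $\{|U-\alpha|<\delta\}$. This contradicts the choice of $\alpha$ and proves (5.3).

*Step 4: freezing.* Crossings of $\alpha$ in the two directions are equally likely. Hence (5.3) shows that, for every coupling, $1_{\{U_t>\alpha\}}$ is Cauchy in $L^1(\mathbb P_\theta)$. Put

$$\phi_t:=\varphi_t^{\theta,1-\alpha}(M_t)=\mathbb P_\theta(U_t>\alpha\mid M).$$

For $t\ne t'$, the $L^1$ distance between the two indicators is

$$\mathbb E_\theta[\phi_t(1-\phi_{t'})+\phi_{t'}(1-\phi_t)]\ge\mathbb E_\theta|\phi_t-\phi_{t'}|.$$

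So $\phi_t$ converges in $L^1$ to some $\phi$ with $\phi(1-\phi)=0$. This contradicts (N-2). ∎

### 5.3 Barriers and Transition Densities

For two hypotheses, define the closed set of *barriers*

$$Z_t:=\Big\{c\in\mathbb R\ \Big|\ \int|x-c|\,dm_t=\int|x-c|\,dm_{t+1}\Big\}.$$

Its complement is an open subset of $(0,1)$, whose components we call *gaps*. Put $J_t(x):=\{x\}$ if $x\in Z_t$, and $J_t(x):=[a,b]$ if $x$ lies in the gap $(a,b)$. Both endpoints of $J_t(x)$ are nondecreasing in $x$. We use two results from the literature.

**Fact 1** (Beiglböck, Nutz, and Touzi (2017, Proposition 2.3 and Lemma 3.3)). A one-step martingale law on the line leaves fixed the mass that starts on the barriers of its marginals. Its restriction to the paths that start in one gap has, after normalization, an irreducible pair of marginals.

**Fact 2** (Backhoff-Veraguas et al. (2023, Theorem 1.3)). An irreducible pair of laws on a Euclidean space with finite second moments is joined by a martingale $(\mathbb E[\nabla v(B_1)\mid B_0],\nabla v(B_1))$. Here $v$ is convex and $B$ is a Brownian motion with a random starting point.

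The law of $(B_0,B_1)$ is equivalent to the product of its marginals. Hence the martingale law in Fact 2 is also equivalent to the product of its marginals.

**Lemma 5.5.** *Let $\Theta=\{0,1\}$. Fix $t$, write $\mu=m_t$, $\nu=m_{t+1}$, $Z=Z_t$, and let $(M,M')$ be a martingale with marginals $\mu,\nu$.*

(i) *A point $c$ belongs to $Z$ if and only if, almost surely, $M\ge c$ implies $M'\ge c$ and $M\le c$ implies $M'\le c$.*

(ii) *Condition* (N-1′) *does not depend on the coupling, and it follows from* (N-1).

*Assume in addition that* (N-1′) *holds and that $\mu\neq m_\infty$.*

(iii) *If $y<y'$, $\nu([0,y])>0$, and $\nu([y',1])>0$, then $Z\cap[y,y']$ is a finite set of atoms of $\nu$.*

(iv) *For each gap $(a,b)$, the measure $\mathbb P(M\in(a,b),\,M'\in\cdot\,)$ is nonzero and equivalent to $\nu|_{[a,b]}$.*

*Proof.* Part (i) is the case of equality in $\mathbb E[\,|M'-c|\mid M]\ge|M-c|$. In particular, $\{M'>c\}\subset\{M>c\}$ and $\{M'<c\}\subset\{M<c\}$ a.s. for $c\in Z$.

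(ii) Suppose that $\{M>c\}=\{M'>c\}$ a.s. Then $\mathbb E(M'-c)^+=\mathbb E(M-c)^+$, so $c\in Z$, and $\mu(x>c)=\nu(x>c)$. Conversely, by (i), these two properties of the marginals imply equality of the events for every coupling.

The test $1_{\{x>c\}}$ then gives the same point $z$ in $R_t$ and in $R_{t+1}$. It is the $\nu$-a.e. unique test that first maximizes $\int(x-c)\varphi\,d\nu$ and then minimizes $\int\varphi\,d\nu$. Both quantities are linear functions of size and power. So $z$ is extreme in $R_{t+1}$, and hence in $R_t$. By (N-1), it is a corner. The corners $(0,0)$ and $(1,1)$ correspond to trivial events, and either of the other two forces $\mu=m_\infty$. The case of $<$ is symmetric.

(iii) By (i) and (N-1′),

$$c\in Z,\quad\mathbb P(M>c)>0,\quad\mathbb P(M'\le c)>0\quad\Longrightarrow\quad\mathbb P(M>c,\ M'=c)>0.\tag{5.4}$$

Indeed, otherwise $\{M>c\}=\{M'>c\}$ would be a nontrivial event. Such a point $c$ is an atom of $\nu$. It is not a limit of barriers $c_n>c$, since then $M>c$ would imply $M'\ge c_n>c$ for some $n$.

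Now (5.4) applies to every $c\in Z\cap[y,y')$, and its mirror image applies to every $c\in Z\cap(y,y']$. Hence the compact set $Z\cap[y,y']$ is discrete and consists of atoms.

(iv) By (i), $M\in(a,b)$ implies $M'\in[a,b]$, and $M'\in(a,b)$ implies $M\in(a,b)$. If $\mu((a,b))=0$, then $\nu((a,b))=0$ too. The function $c\mapsto\int|x-c|\,d(\nu-\mu)$ would then be affine on $[a,b]$ and zero at both ends, which is impossible in a gap. So the measure is nonzero, and it agrees with $\nu$ on $(a,b)$.

If $\nu(\{a\})>0$, then (5.4) gives $\mathbb P(M>a,\,M'=a)>0$, and on this event $M<b$ by (i). The endpoint $b$ is treated in the same way. ∎

We shall work under one of two assumptions.

**(A)** There are two hypotheses and (N-1′) holds. The sets $J_t(x)$ are as above.

**(B)** Every pair $(m_t,m_{t+1})$ is irreducible. In this case we put $J_t(x):=\Delta$.

In either case, define $\rho_t(dx,dy):=1_{\{y\in J_t(x)\}}\,m_t(dx)\,m_{t+1}(dy)$.

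**Lemma 5.6.** *Assume* (A) *or* (B). *Let $\pi$ be a martingale law with marginals $m_t,m_{t+1}$. Let $\pi'$ be a martingale law with $\delta\pi\le\pi'\ll\pi$ for some $\delta>0$. Then some martingale law with the same marginals as $\pi'$ is equivalent to $\rho_t$.*

*Proof.* Under (B), Fact 2 gives a martingale law $\pi_0$ equivalent to $\rho_t$ with the marginals of $\pi$. The martingale law $\pi'-\delta\pi+\delta\pi_0$ dominates $\rho_t$ and has the marginals of $\pi'$. These marginals are equivalent to $m_t$ and $m_{t+1}$, so they form an irreducible pair. Apply Fact 2 again.

Under (A), if $m_t=m_\infty$ then $\pi'$ itself will do. Suppose that $m_t\ne m_\infty$. Since $\pi$ and $\pi'$ have the same null sets, Lemma 5.5(i) shows that their marginals have the same barriers. By Lemma 5.5(iv), the part of $\pi'$ that starts in a gap $(a,b)$ has marginals equivalent to $m_t|_{(a,b)}$ and $m_{t+1}|_{[a,b]}$. By Facts 1 and 2, we may replace this part with a martingale measure that has the same marginals and is equivalent to their product.

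The part that starts in $Z_t$ lies on the diagonal, so $m_t|_{Z_t}\le m_{t+1}|_{Z_t}$. By Lemma 5.5(iii), only countably many barriers lie in the convex hull of the support of $m_{t+1}$. Both restrictions are therefore purely atomic, and this part is already equivalent to $\rho_t$ on $\{x\in Z_t\}$. ∎

### 5.4 Gaussian Couplings

**Lemma 5.7.** *Let $(I_t)$ be a finite nondecreasing process with independent increments, with $I_0=0$ and $I_t\to\infty$ a.s. Let $B$ be a standard Brownian motion and $\vartheta$ a fair bit, the three being independent. Put $\Lambda_t:=B(I_t)+(\vartheta-\frac12)I_t$. Then $M_t:=e^{\Lambda_t}/(1+e^{\Lambda_t})$ is a martingale with limit $\vartheta$ and tail $\sigma$-field $\sigma(\vartheta)$.*

*Proof.* By Bayes' formula, $M_t$ is the probability of $\vartheta=1$ given $(I_s,\Lambda_s)_{s\le t}$. It converges to $\vartheta$ because $I_t\to\infty$.

Under $\mathbb P_\theta$, the process $\Lambda$ has independent increments. Fix a tail event, and let $h_t(x)$ be its probability when $\Lambda$ is started from $x$ at time $t$. Then $h_t(x)=\mathbb E_\theta h_N(x+\Lambda_N-\Lambda_t)$ for all $N>t$. Given $I$, the increment is normal with variance $I_N-I_t$. So

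$$|h_t(x)-h_t(x')|\le\mathbb E\min\{1,\ |x-x'|(I_N-I_t)^{-1/2}\}\to0\qquad(N\to\infty).$$

Thus every $h_t$ is constant, and the event is $\mathbb P_\theta$-trivial by the martingale convergence theorem. ∎

## 6 Proofs of the Theorems

### 6.1 Proofs of Theorem 2.1 and Theorem 3.2(i)

For Theorem 2.1, apply Lemma 5.1 with $Y^u_k:=M_k$ for all $u$. Let $P_\theta$ be the law of $X$ given $\vartheta=\theta$. By (5.1), its normalized likelihood is $M_t$.

*Sufficiency in Theorem 3.2(i).* Let $S$ be a lift with $\mathscr E(S)=\sigma(\vartheta)$. Let $(Y^u)_{u\in\mathbb Z}$ be the stationary Markov chain with kernel $\Gamma$ in which each $Y^u$ has the law of the whole path $S$. By Lemma 5.2, all the paths $Y^u$ have the same $\vartheta$.

Let $F$ and $G$ be bounded functions of finitely many $Y^u$, and let $G_n$ be $G$ shifted by $n$. The Markov property and Lemma 5.2 give

$$\mathbb E[FG_n]\to\mathbb E\big[F\,\mathbb E[G\mid\vartheta]\big].$$

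Replacing $F$ by $F1_{\{\vartheta=\theta\}}$ shows that the chain is mixing given $\vartheta$.

By (5.2), the first $k$ coordinates of $Y^{u+1}$ are generated from the first $k+1$ coordinates of $Y^u$ and fresh randomness. Hence, given $Y^1$, the law of the variables on the right of (5.1) depends only on $Y^1_1,\dots,Y^1_t$, which are among them. Since $\vartheta$ is a function of $Y^1$, the right side of (5.1) equals $p_t(Y^1_t)(\theta)$. Lemma 5.1 now gives the required mixing model.

*Necessity in Theorem 3.2(i).* Take a stationary ergodic model with the given profile. Its countably many likelihoods depend on the observations through a countably generated $\sigma$-field on the observation space. Passing to the corresponding factor, we may assume that this space is standard Borel. We may then extend the process to $s\in\mathbb Z$. Draw $\vartheta$ uniformly, and draw $X$ from $P_\vartheta$.

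Let $\xi_1,\xi_2,\dots$ be independent fair bits, independent of $(\vartheta,X)$. Put $Q_1:=\{0\}$. Obtain the interval $Q_{t+1}$ from $Q_t$ by adding one point, on the right if $\xi_t=0$ and on the left if $\xi_t=1$. Let $S_t$ be the word $(X_s)_{s\in Q_t}$, with its position forgotten, and let $S_0$ be the empty word.

By stationarity, $(\vartheta,S_t,S_{t+1},\dots)$ is independent of $\xi_1,\dots,\xi_{t-1}$. The earlier words are functions of $S_t$ and these bits. Hence $S$ is Markov, and $\vartheta$ is independent of the earlier words given $S_t$. Moreover, $(\vartheta,S_t)$ has the law of $(\vartheta,(X_1,\dots,X_t))$. So $S$ is a lift, with $p_t$ the normalized likelihood. The limit of $p_t(S_t)$ is both a vertex and the posterior of $\vartheta$, and so it equals $e_\vartheta$.

Let $\Phi(\vartheta,X,\xi)$ be bounded and $\mathscr E(S)$-measurable. For $k\ge2$, interchanging $\xi_{k-1}$ and $\xi_k$ preserves the probability and changes only $S_k$. It therefore preserves $\Phi$ almost surely. By Fubini's theorem and the Hewitt–Savage zero–one law, $\Phi$ is a function of $(\vartheta,X)$ alone.

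On $\{\xi_1=0\}$, replace $\xi_1$ by $1$ and $X$ by its shift $(X_{s+1})_s$. This is a measure-preserving map onto $\{\xi_1=1\}$ that changes only $S_1$. Hence $\Phi$ is shift-invariant. By ergodicity, it is a function of $\vartheta$. ∎

### 6.2 Construction of a Lift

**Proposition 6.1.** *Assume* (F), *and either* (A) *or* (B). *Then the profile has a lift with $\mathscr E(S)=\sigma(\vartheta)$.*

*Proof.* The states will be $S_t=(A_t,M_t)$, where the label $A_t$ lies in a finite subset $\mathcal A_t$ of the countable set of finite rational vectors. Fix a sequence $C_1,C_2,\dots$ that lists, with repetitions allowed, a generating algebra of cylinder sets in the path space. Arrange that $C_i$ depends only on the coordinates up to time $i$.

*Step 1: the chain.* Let $A_0$ and $A_1$ be constant, let $M_0\sim m_0$ and $M_1\sim m_1$, and put $s_1:=1$. Suppose that the chain has been defined up to time $s=s_j\ge j$. For $i\le j$, put

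$$g_i(x):=\mathbb P(C_i\mid M_s=x).$$

Choose a Borel map $\hat g$ from $\Delta$ into a finite set $\mathcal A\subset(\mathbb Q\cap[0,1])^j$ with $|\hat g_i-g_i|\le1/j$. Apply (F) to $\hat g$ with $\varepsilon=1/j$. This gives a time $N=:s_{j+1}$, a coupling $M^*$ on $[s,N]$, and a map $\psi$.

To *refresh* a label means to replace it, with probability $\eta:=1/(j(N-s))$, by an independent uniform element of $\mathcal A$, and otherwise to keep it. Put $A^*_s:=\hat g(M^*_s)$, and obtain $A^*_{t+1}$ by refreshing $A^*_t$, using randomness independent of $M^*$.

Fix $s\le t<N$ and $a\in\mathcal A$. Let $\pi$ be the law of $(M_t^*,M_{t+1}^*)$, and let $\pi'$ be its conditional law given $A^*_{t+1}=a$. The label depends only on $M_s^*$ and independent randomness, so $\pi'$ is a martingale law. It satisfies $(\eta/|\mathcal A|)\pi\le\pi'\ll\pi$. Let $K_t^a(x,dy)$ be the transition kernel of the martingale law that Lemma 5.6 provides for $\pi'$.

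Now extend the chain for $s\le t<N$, with $\mathcal A_{t+1}:=\mathcal A$. Obtain $A_{t+1}$ by refreshing $\hat g(M_s)$ if $t=s$, and by refreshing $A_t$ if $t>s$. Then draw $M_{t+1}$ from $K_t^{A_{t+1}}(M_t,\cdot)$. By induction, $(A_{t+1},M_t)$ and then $(A_{t+1},M_{t+1})$ have the same laws as their starred counterparts.

Repeating this for every $j$ defines a lift with two further properties:

1. At each time $s_j$, the future depends on the past only through $M_{s_j}$.
2. For $t\ge1$, the law of $(S_t,S_{t+1})$ is equivalent to the product of $\rho_t$ with counting measure on $\mathcal A_t\times\mathcal A_{t+1}$.

*Step 2: the tail $\sigma$-field is $\sigma(\vartheta)$.* Keep the notation of stage $j$, and let $i\le j$. By property 1,

$$\mathbb P(C_i\mid M_N,S_{N+1},S_{N+2},\dots)=\mathbb E[g_i(M_s)\mid M_N].$$

The probability of a replacement during the stage is at most $1/j$. So in $L^1$, $g_i(M_s)$ is within $2/j$ of the $i$th coordinate of $A_N$, and $\hat g_i(M_s^*)$ is within $1/j$ of the $i$th coordinate of $A_N^*$. The pairs $(A_N,M_N)$ and $(A^*_N,M_N^*)$ have the same law. Together with (F), this gives

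$$\big\|\mathbb P(C_i\mid M_N,S_{N+1},\dots)-\psi_i(\vartheta)\big\|_1\le\frac4j+\sum_\theta\mathbb E|M_N(\theta)-M_\infty(\theta)|.$$

The right side tends to zero as $j\to\infty$. Conditioning on the tail $\sigma$-field shows that the conditional probability of $C_i$ given the tail is an $L^1$ limit of functions of $\vartheta$. It is therefore a function of $\vartheta$. Since the $C_i$ form a generating algebra, the tail $\sigma$-field is $\sigma(\vartheta)$.

*Step 3: the erasure $\sigma$-field is the tail $\sigma$-field.* Let $\Phi$ be bounded and $\mathscr E(S)$-measurable. It is a function of $(S_2,S_3,\dots)$. Suppose that it is a function of $(S_t,S_{t+1},\dots)$ for some $t\ge2$. We show that $S_t$ can be dropped.

Write $W:=(S_{t+1},S_{t+2},\dots)$. The identity $\Phi=\Pi_t\Phi$ and the Markov property give functions $F$ and $G$ with

$$\Phi=F(S_t,W)=G(S_{t-1},W)\quad\text{a.s.}\tag{6.1}$$

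Condition on a typical value of $W$, and omit it from the notation. Put $L:=\{x\mid M_{t+1}\in J_t(x)\}$. By property 2 and Bayes' formula, the conditional law of $(S_{t-1},S_t)$ is equivalent to its unconditional law restricted to $\{M_t\in L\}$.

Under (B), this law is equivalent to a product measure, so (6.1) makes $F$ constant almost everywhere.

Under (A), the set $L$ is an interval, because the endpoints of $J_t$ are monotone. By (6.1), property 2, and Fubini's theorem, for $m_{t-1}$-a.e. $x$ the function $F$ is a.e. constant on $\mathcal A_t\times(L\cap J_{t-1}(x))$. Hence $F$ does not depend on the label. If $m_{t-1}=m_\infty$, then $L$ is a single point and $F$ is constant.

Suppose that $m_{t-1}\ne m_\infty$. Every gap $(a,b)$ of $Z_{t-1}$ has positive $m_{t-1}$-measure, so $F$ is $m_t$-a.e. constant on $L\cap[a,b]$. Discard the countably many exceptional null sets, and also the null set of points $y$ with $m_t([0,y])\,m_t([y,1])=0$. Let $y<y'$ be two remaining points of $L$. By Lemma 5.5(iii), the barriers strictly between them are finitely many atoms $c_1<\dots<c_r$ of $m_t$. They lie in $L$, and being atoms they have not been discarded. Any two consecutive points of the list $y,c_1,\dots,c_r,y'$ lie in the closure of one gap. Therefore $F(y)=F(y')$.

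In all cases, $\Phi$ is a function of $W$. By induction it is tail measurable, and Step 2 completes the proof. ∎

### 6.3 Proofs of Theorem 3.2(ii) and Theorem 3.1

An ergodic profile has a lift with $\mathscr E(S)=\sigma(\vartheta)$. The tail $\sigma$-field of $(p_t(S_t))_t$ lies between $\sigma(\vartheta)$ and $\mathscr E(S)$, so (T) holds. Conversely, under (T) and (B), the profile is ergodic by Lemma 5.4, Proposition 6.1, and Theorem 3.2(i). This proves Theorem 3.2(ii).

We turn to Theorem 3.1. The implication (b)⇒(a) is clear.

(a)⇒(d). Only (N-1) remains to be proved. Let $z\in R_t$ be an extreme point of $R_{t+1}$, and let $\varphi$ be any test based on $X_1,\dots,X_{t+1}$ that attains $z$. Then $\varphi$ is $\bar P$-a.s. an indicator. Otherwise the two tests $\varphi\pm\min(\varphi,1-\varphi)$ would attain distinct points of $R_{t+1}$ with midpoint $z$. The average of two tests attaining $z$ also attains it, so there is only one such test up to null sets.

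Since $z\in R_t$, some test $\varphi(X_1,\dots,X_t)$ attains $z$. By stationarity, so does $\varphi(X_2,\dots,X_{t+1})$. The two coincide, so $\varphi$ is the indicator of an event that is invariant under both laws. Ergodicity gives $z\in\{0,1\}^2$.

(d)⇒(c). If $(\varphi_t^{\theta,\alpha})_t$ froze, every coupling would have a tail event of $\mathbb P_\theta$-probability $\alpha\in(0,1)$. This contradicts (T).

(c)⇒(b). Lemma 5.5(ii) gives (A), and Lemma 5.4 gives (F). Apply Proposition 6.1 and Theorem 3.2(i).

The last implication uses (N-1) only through (N-1′), which also proves Remark 3.1. ∎

### 6.4 Proofs of the Corollaries

*Corollary 3.1.* Necessity is part of Theorem 3.1. For sufficiency, put $m_t:=m_\infty$ for $t>T$. This is a profile. For $t>T$, the region $R_t$ is the whole square, so (N-1) holds at all times. Every coupling reaches a vertex by time $T+1$, so (T) holds. ∎

*Corollary 3.2.* The monotonicity and the limits follow from Jensen's inequality and from $m_t\to m_\infty$.

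(i) Suppose that $\epsilon_{t+1}=\epsilon_t$ and $m_{t+1}(\{1/2\})=0$. Then $1/2\in Z_t$, and Lemma 5.5(i) gives $\{M_t>1/2\}=\{M_{t+1}>1/2\}$. This event is nontrivial because $M_{t+1}$ has mean $1/2$. By (N-1′), $m_t=m_\infty$, that is, $\epsilon_t=0$.

Now let a nonincreasing null sequence $(\epsilon_t)$ in $[0,1/2]$ be given. We build a martingale on $\{0,\frac14,\frac12,\frac34,1\}$. It stays at $1/2$ until the first time $r$ with $\epsilon_r<1/2$. At time $r$, give it a symmetric law with error $\epsilon_r$ that charges $1/4$ if $\epsilon_r>0$.

For $t\ge r$ with $\epsilon_t>0$, make two moves. First, from $1/4$ go uniformly to $\{0,\frac14,\frac12\}$, from $3/4$ go uniformly to $\{\frac12,\frac34,1\}$, and otherwise stay. This preserves the error. Second, with probability $1-\epsilon_{t+1}/\epsilon_t$, replace the current value $x$ by a Bernoulli variable with mean $x$. The error is now $\epsilon_{t+1}$.

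Condition (N-1′) is trivial for $t<r$. If $t\ge r$ and $\epsilon_{t+1}>0$, then the transitions from $1/4$ to $0$ and $1/2$, and from $3/4$ to $1/2$ and $1$, all have positive probability. If $\epsilon_t>\epsilon_{t+1}=0$, then so have the transitions from $1/4$ to $0$ and $1$. Hence (N-1′) holds throughout. Finally, $\mathbb P(0<M_t<1)\le4\epsilon_t\to0$, so a vertex is reached in finite time and (T) holds.

(ii) and (iii). If $D_t=D_{t+1}<\infty$ or $H_t=H_{t+1}$, then strict convexity or concavity gives $M_t=M_{t+1}$ a.s. By (N-1′), $m_t$ is $\delta_{1/2}$ or $m_\infty$. So only the two extreme values can be repeated.

Conversely, given a sequence as in (ii) or (iii), put $I_0:=0$, and put $I_t:=2D_t$ or $I_t:=-8\log H_t$ respectively. Define $M_t$ as in Lemma 5.7, with $M_t:=\vartheta$ when $I_t=\infty$. The experiment at time $t$ has divergence $I_t/2$ and affinity $e^{-I_t/8}$, as required.

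If $I_t<I_{t+1}$, then $0<M_t<1$, and given the past $M_{t+1}$ can fall on either side of each $c\in(0,1)$. If $I_t=I_{t+1}$, then $m_t$ is $\delta_{1/2}$ or $m_\infty$. So (N-1′) holds. Condition (T) follows from Lemma 5.7 if every $I_t$ is finite, and otherwise from the fact that a vertex is reached in finite time. Theorem 3.1 and Remark 3.1 complete the proof. ∎

## References

[1] Adenstedt, R. K., 1974. On large-sample estimation for the mean of a stationary random sequence. Ann. Statist. 2, 1095–1107.

[2] Backhoff-Veraguas, J., Beiglböck, M., Schachermayer, W., Tschiderer, B., 2023. Existence of Bass martingales and the martingale Benamou–Brenier problem in $\mathbb R^d$. arXiv:2306.11019.

[3] Basawa, I. V., Scott, D. J., 1983. Asymptotic Optimal Inference for Non-ergodic Models. Springer-Verlag, New York.

[4] Beiglböck, M., Juillet, N., 2016. On a problem of optimal transport under marginal martingale constraints. Ann. Probab. 44, 42–106.

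[5] Beiglböck, M., Nutz, M., Touzi, N., 2017. Complete duality for martingale optimal transport on the line. Ann. Probab. 45, 3038–3074.

[6] Berti, P., Pratelli, L., Rigo, P., 2008. Trivial intersection of σ-fields and Gibbs sampling. Ann. Probab. 36, 2215–2234.

[7] Blackwell, D., 1953. Equivalent comparisons of experiments. Ann. Math. Statist. 24, 265–272.

[8] Dynkin, E. B., 1978. Sufficient statistics and extreme points. Ann. Probab. 6, 705–730.

[9] Geman, S., Geman, D., 1984. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. IEEE Trans. Pattern Anal. Mach. Intell. 6, 721–741.

[10] Halperin, I., 1962. The product of projection operators. Acta Sci. Math. (Szeged) 23, 96–99.

[11] Hobson, D. G., 1998. Volatility misspecification, option pricing and superreplication via coupling. Ann. Appl. Probab. 8, 193–205.

[12] Krengel, U., 1978. On the speed of convergence in the ergodic theorem. Monatsh. Math. 86, 3–6.

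[13] Marton, K., Shields, P. C., 1994. The positive-divergence and blowing-up properties. Israel J. Math. 86, 331–348.

[14] Nobel, A. B., 2006. Hypothesis testing for families of ergodic processes. Bernoulli 12, 251–269.

[15] Pitman, J., 2015. Martingale marginals do not always determine convergence. arXiv:1503.07833.

[16] Ryabko, D., 2019. Asymptotic Nonparametric Statistical Analysis of Stationary Time Series. Springer, Cham.

[17] Sagara, N., 2004. Nonparametric maximum likelihood estimation of probability measures: existence and consistency. RIMS Kôkyûroku 1391, 47–67.

[18] Sato, K., 1991. Self-similar processes with independent increments. Probab. Theory Related Fields 89, 285–300.

[19] Shamir, A., 1979. How to share a secret. Comm. ACM 22, 612–613.

[20] Shields, P. C., 1993. Two divergence-rate counterexamples. J. Theoret. Probab. 6, 521–545.

[21] Strassen, V., 1965. The existence of probability measures with given marginals. Ann. Math. Statist. 36, 423–439.
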